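# When Is Every Location Efficient? Semi-obnoxious Network Location and Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multicriteria location model gives no advice when every location is efficient. We ask when this happens for a whole open set of weights, so that it cannot be blamed on a coincidence in the data. The model is the single-facility problem on an undirected network with sum objectives, at least one maximized and at least one minimized.

With two objectives it happens only on paths, and with four or more it happens on every network. With three objectives and almost any weights, the edges that are efficient throughout form a planar graph. Conversely, every 3-connected planar graph on $n$ nodes has integer edge lengths below $2n$ for which three objectives leave all points efficient, for an open set of weights. We also give a sharp logarithmic bound on the number of random objectives, half of each kind, that make every point efficient with high probability.

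Keywords: Multicriteria, Semi-obnoxious, Network Location, Complete Efficiency, Planar Graphs.

## 1 Introduction

The users of a waste plant want it nearby, and its neighbours want it far away. On a network these wishes can be expressed by weighted sums of distances, some to be minimized (pull) and some to be maximized (push). The efficient set then serves as a shortlist of sites, and it is useful only if it leaves something out.

Hamacher, Labbé and Nickel [7] compute this set for pull objectives, and Hamacher, Labbé, Nickel and Skriver [8] do so for both kinds together. Algorithms for related models are given by Colebrook and Sicilia [3] and Kalcsics *et al.* [10]. In the experiments of [8] on 50 nodes, the share of subedges containing efficient points is 3%, 11% and 78% for two, three and four objectives. Its authors advise using at most three negatively correlated objectives.

We ask whether there is a structural difference between three objectives and four, and we study the extreme case in which all points are efficient. Two exactly opposite objectives produce this on any network, but that is a coincidence in the weights. Our question is therefore: *how many objectives does it take to make a whole network efficient in a way that survives every small change of the weights?* Table 1 summarizes the results. The main one is that a 3-connected graph can be given lengths for which three objectives suffice if and only if it is planar.

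| Objectives | Edges efficient throughout, for almost all weights | All points efficient, for an open set of weights |
|---|---|---|
| 2 | form disjoint paths | exactly the paths, with any lengths |
| 3 | form a planar graph | no nonplanar graph; every 3-connected planar graph, with suitable lengths |
| 4 or more | no restriction | every graph, with any lengths |

Table 1: Results for connected undirected networks with both push and pull objectives.

Problems in which all feasible points are efficient are studied for linear objectives by Benveniste [2] and Benson [1]. The closest relative of our main result is Schnyder's theorem [14] that a graph is planar if and only if its incidence order has dimension at most three. Miller [12] and Felsner [5] give geometric versions for 3-connected graphs. In these results one is free to construct the coordinates and to route the edges. Here every coordinate must be a weighted sum of the network's own distances, so the node weights determine the entire course of every edge. From this literature we borrow the projection along $(1,1,1)$, and we use the canonical orderings of de Fraysseix, Pach and Pollack [6] and Kant [11]. We know of no earlier treatment of the question for network location.

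Section 2 contains the definitions and an example. Section 3 gives a general tool and settles the case of four or more objectives. Two objectives are treated in Section 4, three in Section 5, and random weights in Section 6. Section 7 lists what remains open.

## 2 Problem formulation and definitions

Let $G(\mathcal V,\mathcal E)$ be a simple, connected, undirected network with nodes $v_1,\dots,v_n$, $n\ge2$, and edge lengths $l(e)>0$. A **point** $x\in G$ is a node or lies inside an edge, and $d$ is the shortest path distance. The **distance vector** of $x$ is the column vector

$$D(x)=(d(x,v_1),\dots,d(x,v_n)).$$

A $Q\times n$ matrix $W$ with rows $w^1,\dots,w^Q$ is **admissible** if its first $Q_1$ rows are strictly negative (push) and its other $Q_2=Q-Q_1$ rows are strictly positive (pull). Unless stated otherwise, $Q_1\ge1$ and $Q_2\ge1$ are fixed but arbitrary. The problem $1/G/\bullet/d(\mathcal V,G)/(Q_1\text{-}\sum_{obnox},Q_2\text{-}\sum)_{Par}$ of [8] is

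$$\min\ f(x)=W D(x)\qquad\text{s.t. } x\in G. \tag{1}$$

A point $x'$ **dominates** $x$ if $f(x')\le f(x)$ componentwise and $f(x')\ne f(x)$. The undominated points are **efficient** and form the set $\mathcal X_{Par}$. An **efficient edge** is an edge all of whose points, including its endnodes, are efficient.

**Definition 1** *Problem (1) is **completely efficient** if $\mathcal X_{Par}=G$. The network is **stably efficient** if (1) is completely efficient for all $W$ in some nonempty open set of admissible matrices.*

A **bottleneck-point** is an interior point of an edge at which some $d(\cdot,v_i)$ changes slope. These points cut the edges into $N$ closed **subedges**. On a subedge $A$ the map $D$ is affine, with a direction vector $\sigma_A\in\{-1,1\}^n$. For subedges $A$ and $B$, possibly equal, let

$$L_{AB}=\operatorname{span}\{D(x')-D(x)\mid x\in A,\ x'\in B\}.$$

This space has dimension at most 3, and at most 2 if $\sigma_A$ and $\sigma_B$ are parallel.

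**Definition 2** *A matrix with $n$ columns is in **general position** if, for every space $L$ of the form $L_{AB}$ or $\operatorname{span}\{\sigma_A,\sigma_B\}$, any $k\le\dim L$ of its rows are linearly independent as functions on $L$.*

The exceptional matrices lie in finitely many proper algebraic sets. Hence almost all matrices are in general position, and every nonempty open set contains one. A matrix in general position with at least $\dim L$ rows is injective on $L$.

We call $x$ and $x'$ **twins** if $D(x)=D(x')$. Distinct twins can occur when some edges are not shortest paths.

**Lemma 1** *If twins lie on edges $e$ and $e'$, then $e$ and $e'$ have a common endnode. Two distinct points of one edge are not twins, and a node is a twin only of itself.*

**Proof:**
Twins have the same nearest nodes, and every node nearest to a point of $e$ is an endnode of $e$. The distance to a nearest endnode is attained along $e$, so it determines the point on $e$. Finally, $d(x,v)=0$ only for $x=v$. ■

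### 2.1 Example

Take the complete graph on the nodes $s,t,u,z$, where $(s,t)$ has length 2 and the other edges have length 1. With the nodes in this order, let

$$W=\begin{bmatrix}-3&-4&-2&-6\\ 1&2&1&3\\ 2&2&1&3\end{bmatrix}.$$

The rows sum to zero, so every point is efficient. To see why this is stable, consider

$$h=f^3-f^2=d(\cdot,s),\qquad \eta=2f^2-f^3=2d(\cdot,t)+d(\cdot,u)+3d(\cdot,z).$$

On each of the five arcs in Table 2, $\eta$ is a function of $h$ that is linear between the listed values.

| Arc | $h=0$ | $h=\frac12$ | $h=1$ | $h=\frac32$ | $h=2$ |
|---|---|---|---|---|---|
| edge $(s,t)$ | 8 | 9 | 10 | 7 | 4 |
| path $s,u,t$ | 8 | 8 | 5 | 6 | 4 |
| half of $(u,z)$ at $u$ | | | 5 | 5 | |
| half of $(u,z)$ at $z$ | | | 3 | 5 | |
| path $s,z,t$ | 8 | 6 | 3 | 4 | 4 |

Table 2: Values of $\eta$ in Example 2.1.

Every column is nonincreasing, and equal entries in a column belong to the same point. Thus $(h,\eta)$ draws the network in the plane without crossings. By Lemma 2 below, the network is stably efficient for three objectives.

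## 3 General results for the $Q$ criteria case

We first look at the variants in which the question is easy, and then turn to problem (1).

### 3.1 The easy cases

If the facility must be placed at a node, only finitely many distance vectors occur. The same holds for the directed problem of [8], where round-trip distances are constant inside each edge. Choose a positive row $p$ that takes different values on different distance vectors. Any two rows close to $-p$ and $p$ rank these vectors in strictly opposite orders. In both problems, two objectives therefore make every location efficient for an open set of weights.

If all objectives are of one kind, no fixed number of them suffices for all networks.

**Theorem 1** *Let $n\ge3$, and let $Q_1=0$ or $Q_2=0$. If (1) is completely efficient, then $Q$ is at least the number of nodes of degree one.*

**Proof:**
Negating all objectives preserves complete efficiency, so let all weights be positive. As we move towards a node $v_i$ of degree one, $f^q$ has slope $\sum_j w^q_j-2w^q_i$. If all these slopes are positive, $v_i$ is dominated. Hence $v_i$ carries at least half of the total weight of some row. Since $n\ge3$, no row has two such nodes. ■

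### 3.2 The undirected semi-obnoxious problem

A matrix $P$ **separates** a set $S\subseteq G$ if $PD(x)=PD(x')$, with $x\in S$ and $x'\in G$, holds only for twins.

**Lemma 2** *Let $S$ be a finite union of closed segments of edges. Suppose that $S$ is separated by a $(Q-1)\times n$ matrix $P$ whose first row is nonnegative. Then $S\subseteq\mathcal X_{Par}$ for all $W$ in a nonempty open set of admissible matrices.*

**Proof:**
Let
$$K=\{\lambda(D(x')-D(x))\mid \lambda\ge0,\ x\in S,\ x'\in G\}.$$
This is a finite union of finitely generated cones. It is therefore closed, and its set $K_1$ of unit vectors is compact. By assumption $P\delta\ne0$ for all $\delta\in K_1$. This remains true after a small change of $P$, so we may assume that the first row $p^1$ is strictly positive.

Put $\lambda_q=-1/Q_1$ for $q\le Q_1$ and $\lambda_q=1/Q_2$ otherwise. With $p^2,\dots,p^{Q-1}$ denoting the other rows of $P$, define

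$$w^1=\lambda_1p^1,\qquad w^q=\lambda_qp^1+\varepsilon p^q\quad(1<q<Q),\qquad w^Q=\lambda_Qp^1-\varepsilon\sum_{q=2}^{Q-1}p^q .$$

For small $\varepsilon>0$ this matrix $W$ is admissible. Its rows sum to zero and span the row space of $P$. For $\delta\in K_1$ the vector $W\delta$ is thus nonzero with sum zero, so it has a positive entry. By compactness,

$$\min_{\delta\in K_1}\ \max_q\ w^q\delta>0,$$

and this inequality persists in a neighbourhood of $W$. In that neighbourhood, $f(x')\le f(x)$ with $x\in S$ forces $D(x')=D(x)$. Hence $x$ is efficient. ■

The next theorem combines Lemma 2 with the classical general position argument for embedding graphs in three-dimensional space.

**Theorem 2** *For $Q\ge4$, every network is stably efficient.*

**Proof:**
Take a $(Q-1)\times n$ matrix $P$ in general position with a positive first row. It has at least three rows, so it is injective on every $L_{AB}$. Thus it separates $G$, and Lemma 2 applies. ■

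## 4 Bicriteria case

**Theorem 3** *Let $Q=2$. If $W$ is in general position, the efficient edges form node-disjoint paths. A network is stably efficient if and only if it is a path.*

**Proof:**
Let $H$ be a connected component of the graph formed by the efficient edges. The set $\Gamma=D(H)$ is a connected union of finitely many segments in $R^n$. We subdivide it so that distinct segments meet only at their ends.

Consider the linear function $\varphi=w^1-w^2$. If two points of $\Gamma$ have the same value of $\varphi$, their images under $W$ differ by a multiple of $(1,1)$. By efficiency, the images are equal. Since $W\sigma_A\neq0$ for every subedge $A$, it follows that $\varphi$ is not constant on any segment.

Suppose that the $\varphi$-ranges of two distinct segments, contained in $D(A)$ and $D(B)$, share an interval. Then their images under $W$ overlap in a segment, so $W\sigma_A$ and $W\sigma_B$ are parallel. By general position, $\sigma_A$ and $\sigma_B$ are parallel. Then $\dim L_{AB}\le2$ and $W$ is injective on $L_{AB}$. So the two segments themselves overlap, a contradiction.

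At each vertex of $\Gamma$, therefore, $\varphi$ increases along at most one segment and decreases along at most one. It follows that $\Gamma$ is a path. By Lemma 1, each edge of $H$ is mapped injectively onto a part of $\Gamma$ that contains the image of no third node. Every edge of $H$ thus joins nodes whose images are consecutive on $\Gamma$, and $H$ is a path.

In particular, a stably efficient network is a path. Conversely, a path with endnode $v_1$ is separated by $P=(1,0,\dots,0)$, and Lemma 2 applies. ■

## 5 Three criteria case

Throughout this section $Q=3$, with either one or two push objectives.

### 5.1 Planarity

**Theorem 4** *If $W$ is in general position, the efficient edges form a planar graph. In particular, there are at most $3n-6$ of them when $n\ge3$.*

**Proof:**
Map the network into the plane by

$$\pi(x)=(f^1(x)-f^3(x),\ f^2(x)-f^3(x)). \tag{2}$$

Let $x$ and $x'$ be efficient with $\pi(x)=\pi(x')$. Then $f(x)-f(x')$ is a multiple of $(1,1,1)$, so it is zero. Since $W$ is injective on every $L_{AB}$, the two points are twins. By Lemma 1, efficient edges without a common endnode therefore have disjoint images.

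These images are compact polygonal curves. A small perturbation gives a proper drawing in which such edges are still disjoint. The Hanani–Tutte theorem [15] states that a graph is planar if it has a drawing in which any two edges without a common endnode cross an even number of times. This proves the claim. ■

Our main result is the converse.

**Theorem 5** *A 3-connected graph has edge lengths that make it stably efficient for three objectives if and only if it is planar. The lengths can be chosen as integers less than $2n$ such that every edge is a shortest path.*

Every planar graph on $n\ge4$ nodes extends to a maximal planar graph on the same nodes, and that graph is 3-connected. Theorems 4 and 5 thus characterize all planar graphs.

**Corollary 1** *A graph $H$ on $n\ge4$ nodes is planar if and only if it is contained in a network on the same nodes in which all edges of $H$ are efficient for a nonempty open set of admissible $3\times n$ matrices. The bound $3n-6$ in Theorem 4 is attained for every $n\ge4$.*

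The "only if" part of Theorem 5 follows from Theorem 4. We prove the "if" part in the next two subsections.

### 5.2 Choosing the lengths

Let $G$ be 3-connected and planar. We use the **canonical ordering** of Kant [11], see also [13, Section 3]. It is a partition of the nodes into sets
$$V_1=\{s,t\},\ V_2,\ \dots,\ V_M=\{z\},$$
where $s$ and $t$ are adjacent. It comes with paths $C_1,\dots,C_M$ from $s$ to $t$, called **contours**, where $C_1$ is the edge $(s,t)$. Let $G_k$ be the subgraph induced by $V_1\cup\dots\cup V_k$. The following properties hold.

* **(O1)** For $k\ge2$, the set $V_k$ induces a path $a_1,\dots,a_r$. It has at least two neighbours in $G_{k-1}$, and they all lie on $C_{k-1}$. Let $b$ be the first and $c$ the last of them. Then $C_k$ is obtained from $C_{k-1}$ by replacing the part between $b$ and $c$ with the path $b,a_1,\dots,a_r,c$.
* **(O2)** If $r\ge2$, the only edges between $V_k$ and $G_{k-1}$ are $(b,a_1)$ and $(a_r,c)$.
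* **(O3)** For $k<M$, every node of $V_k$ has a neighbour outside $G_k$.

An edge that lies on no contour is called a **rung**. A rung $(u,a)$ of step $k$ joins a node $u$, strictly between $b$ and $c$ on $C_{k-1}$, to the only node $a$ of $V_k$.

Call a node **$k$-outer** if it lies on $C_k$ or outside $G_k$. A node that leaves the contour never returns, so all nodes of $C_k,\dots,C_M$ are $k$-outer. By (O1), it also follows that a node of $G_k$ with a neighbour outside $G_k$ lies on $C_k$. This gives:

* **(O4)** A path starting in $G_k$ cannot leave $G_k$ before meeting $C_k$. In particular, every path from a point of $G_k$ to a $k$-outer node meets $C_k$.

We assign two numbers $\alpha(v)$ and $\beta(v)$ to each node and derive the lengths from them.

Algorithm 5.2:

1. Put $\alpha(s)=\beta(s)=0$ and $\alpha(t)=\beta(t)=1$.
2. For $k=2,\dots,M$, let $b^+$ be the successor of $b$ and $c^-$ the predecessor of $c$ on $C_{k-1}$. Choose
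$$\beta(b)\le\beta(a_1)<\dots<\beta(a_r)<\beta(b^+),\qquad \alpha(c^-)<\alpha(a_1)<\dots<\alpha(a_r)\le\alpha(c).$$
Take $\beta(a_1)=\beta(b)$ exactly when $b$ has no neighbour outside $G_k$. Take $\alpha(a_r)=\alpha(c)$ exactly when $c$ has no neighbour outside $G_k$.
3. Replace the distinct values of $\alpha$, in increasing order, by $0,2,4,\dots$. Do the same for $\beta$.
4. Output $l(v,v')=\frac12\big(|\alpha(v)-\alpha(v')|+|\beta(v)-\beta(v')|\big)$ for every edge.

To see that step 2 can be carried out, we verify two properties of consecutive nodes $v,v'$ of $C_k$, where $v$ comes first.

* **(I1)** $\alpha(v)\le\alpha(v')$ and $\beta(v)\le\beta(v')$, and at least one inequality is strict.
* **(I2)** If $v$ has a neighbour outside $G_k$, then $\beta(v)<\beta(v')$. If $v'$ has a neighbour outside $G_k$, then $\alpha(v)<\alpha(v')$.

Both hold for $C_1$. If they hold for $C_{k-1}$, then $\beta(b)<\beta(b^+)$ and $\alpha(c^-)<\alpha(c)$, so the choice is possible. Moreover $\alpha(b)\le\alpha(c^-)<\alpha(a_1)$ and $\beta(a_r)<\beta(b^+)\le\beta(c)$. Together with the rule for equalities, this gives (I1) and (I2) on the new edges of $C_k$. The old edges inherit them. Step 3 preserves all comparisons.

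Put
$$h=\tfrac12(\alpha+\beta),\qquad g=\tfrac12(\alpha-\beta),\qquad T=h(t).$$
Then

$$l(v,v')=\max\{|h(v)-h(v')|,\ |g(v)-g(v')|\}. \tag{3}$$

By (I1), the length of a contour edge is the increase of $h$ along it. For a rung $(u,a)$ we have $\alpha(u)\le\alpha(c^-)<\alpha(a)$ and $\beta(u)\ge\beta(b^+)>\beta(a)$, so

$$l(u,a)=g(a)-g(u)>|h(a)-h(u)|. \tag{4}$$

All lengths are positive integers of size at most $2n-2$. By (3), every edge is a shortest path.

**Lemma 3** *Every node $v$ satisfies $d(v,s)=h(v)$, $d(v,t)=T-h(v)$ and $d(v,z)=g(z)-g(v)$.*

**Proof:**
By (3), the right-hand sides are lower bounds. The first two are attained along a contour through $v$.

For the third, let $v\ne z$ and let $V_k$ be the last set containing a neighbour of $v$. By (O3), $v$ lies in $G_{k-1}$. In step $k$, one of three things happens: $v$ is joined to $V_k$ by a rung, or $v=b$ and $\beta(a_1)=\beta(v)$, or $v=c$ and $\alpha(a_r)=\alpha(v)$. In each case there is an edge from $v$ into $V_k$ whose length equals the increase of $g$. Following such edges leads to $z$. ■

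By Lemma 3 we can extend the four functions to all points:

$$h(x)=d(x,s),\qquad g(x)=g(z)-d(x,z),\qquad \alpha=h+g,\qquad \beta=h-g.$$

We call $h(x)$ the **height** of $x$. Among points of equal height, a larger $g$ is equivalent to a larger $\alpha$ and to a smaller $\beta$. We need three facts.

**(F1)** Every contour is a shortest path from $s$ to $t$. It contains exactly one point of each height in $[0,T]$, and its points satisfy $d(x,t)=T-h(x)$. Since $g$ changes at unit rate, $\alpha$ and $\beta$ are nondecreasing along it.

**(F2)** Along a rung from $u$ to $a$, the function $g$ increases at unit rate by (4). Also by (4), $h$ first rises and then falls, with an interior **peak**. Up to the peak, $\beta=\beta(u)$ and $\alpha$ increases strictly. From the peak on, $\alpha=\alpha(a)$ and $\beta$ decreases strictly. In particular, all heights are at most $\frac12(\alpha(a)+\beta(u))\le T$. If the rung has length $l$ and $x$ is an interior point at distance $\tau$ from $u$, then
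$$h(x)+d(x,t)\ge T+\min\{2\tau,\ 2(l-\tau),\ l-|h(a)-h(u)|\}>T .$$

**(F3)** If $(u,a)$ is a rung of step $k$ and $x\in C_{k-1}$ is higher than $u$, then $\beta(x)>\beta(u)$. For the successor $u^+$ of $u$ this is (I2). On the edge $(u,u^+)$ it follows because $\beta$ is concave there, $h$ being linear and $d(\cdot,z)$ concave. Beyond $u^+$ it follows from (F1).

### 5.3 Choosing the weights

We now look for one linear combination of the functions $d_v=d(\cdot,v)$ that distinguishes all points of equal height. We first order these points lexicographically.

Let $(u_1,a),\dots,(u_\rho,a)$ be the rungs of step $k$, where $u_1,\dots,u_\rho$ appear in this order on $C_{k-1}$. Possibly $\rho=0$. Define the lists of functions

$$\Phi_k=(-d_{a_1},\,-d_{u_\rho},\,\dots,\,-d_{u_1}),\qquad \Phi=(g,\,-d_t,\,\Phi_M,\,\Phi_{M-1},\,\dots,\,\Phi_2).$$

Write $x\prec x'$ if $\Phi(x)$ is lexicographically smaller than $\Phi(x')$. Every entry of $\Phi$ up to and including the first entry of $\Phi_k$ has the form $-d_v$ plus a constant, where $v$ is $k$-outer.

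Let $R_i^-$ be the closed part of the rung $(u_i,a)$ between $u_i$ and the peak. Let $R_i^+$ be the closed part between the peak and $a$.

**Lemma 4** *Consider the following sequence of arcs of step $k\ge2$:*
$$C_{k-1},\ R^-_\rho,\ \dots,\ R^-_1,\ R^+_1,\ \dots,\ R^+_\rho,\ C_k. \tag{5}$$
*If $x\neq x'$ have equal height, and $x$ lies on an earlier arc than $x'$, then $x\prec x'$.*

**Proof:**
There are six cases.

*Case 1: $x\in C_{k-1}$ and $x'\in C_k$.* Let $v$ be $k$-outer. By (O4), a shortest path from $x$ to $v$ meets $C_k$ in a point $y$, and
$$d(x,y)\ge|h(x)-h(y)|=d(x',y).$$
Hence $d(x,v)\ge d(x',v)$. It suffices to show that this is strict for $v=a_1$.

Suppose not. Then $d(x,a_1)=|h(x)-h(a_1)|$, so $h$ is monotone along a shortest path from $x$ to $a_1$. Such a path uses no rung. The remaining edges of $G_k$ lie in $G_{k-1}$ or on $C_k$. By (O4), the first point $y$ of the path on $C_k$ therefore belongs to $G_{k-1}$, so $h(y)\le h(b)$ or $h(y)\ge h(c)$. But $h(a_1)$ lies strictly between $h(b)$ and $h(c)$, and so does $h(x)$, because $x\neq x'$. This contradicts monotonicity.

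*Case 2: $x\in C_{k-1}$ and $x'$ lies on a rung $(u,a)$.* If $h(x)>h(u)$, then $\beta(x)>\beta(u)\ge\beta(x')$ by (F3) and (F2). Now let $h(x)\le h(u)$. We have $x'\ne u$, since $C_{k-1}$ has only one point of each height. So $\alpha(x)\le\alpha(u)<\alpha(x')$ by (F1) and (F2). In both situations $g(x)<g(x')$.

*Case 3: $x$ lies on a rung $(u,a)$ and $x'\in C_k$.* The choice $x=u$ is covered by Case 1, and $x=a$ would give $x=x'$. So let $x$ be interior. If $h(x')\le h(a)$, then $\beta(x')\le\beta(a)\le\beta(x)$. Otherwise $\alpha(x')\ge\alpha(a)\ge\alpha(x)$. In both situations $g(x)\le g(x')$. Moreover $d(x,t)>T-h(x)=d(x',t)$ by (F2) and (F1). Hence $x\prec x'$.

*Case 4: $x\in R_j^-$ and $x'\in R_i^-$ with $i<j$.* By (F2) and (F3), $\beta(x)=\beta(u_j)>\beta(u_i)=\beta(x')$. Hence $g(x)<g(x')$.

*Case 5: $x\in R_i^+$ and $x'\in R_j^+$ with $i<j$.* Here $g(x)=g(x')$, and both points are at distance $\tau=h(x)-h(a)>0$ from $a$. By (4), $l(u_i,a)-h(u_i)=g(a)-\alpha(u_i)$, and likewise for $j$. For every node $v$ of $C_{k-1}$ with $h(v)\ge h(u_j)$, we therefore have

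$$\begin{aligned}
d(x,v)&=\min\{\tau+d(a,v),\ \ g(a)-\alpha(u_i)+h(v)-\tau\},\\
d(x',v)&=\min\{\tau+d(a,v),\ \ g(a)-\alpha(u_j)+h(v)-\tau\}.
\end{aligned}$$

By (I1) and (I2), $\alpha(u_i)<\alpha(u_j)$. For all these $v$ we conclude that

$$d(x,v)\ge d(x',v),\quad\text{with equality only if both equal }\tau+d(a,v). \tag{6}$$

If (6) is strict for $v=t$, then $x\prec x'$. Otherwise $d(x,t)=d(x',t)=\tau+T-h(a)$. For every $y\in C_k$ we then get

$$d(x,y)\ge\max\{h(x)-h(y),\ d(x,t)-d(y,t)\}=\tau+|h(a)-h(y)|=\tau+d(a,y),$$

and the same holds for $x'$. By (O4), $d(x,v)=\tau+d(a,v)=d(x',v)$ for every $k$-outer node $v$. Thus $\Phi(x)$ and $\Phi(x')$ agree up to and including the first entry of $\Phi_k$.

The next entries belong to $u_\rho,\dots,u_j$, and (6) applies to all of them. It is strict for $u_j$, because $d(x',u_j)\le l(u_j,a)-\tau<\tau+d(a,u_j)$. Hence $x\prec x'$.

*Case 6: $x\in R_i^-$ and $x'\in R_j^+$.* We have $\alpha(x)<\alpha(a)=\alpha(x')$, and hence $g(x)<g(x')$, unless $x$ is the peak of its rung. If it is the peak, then $x\in R_i^+$, and $j\ne i$ because $x\ne x'$. The two points have equal $h$ and equal $\alpha$, so $\beta(u_i)=\beta(x)=\beta(x')\le\beta(u_j)$. By (F3), $i<j$, and Case 5 applies. ■

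**Proof of Theorem 5:**
Join the sequences (5) for $k=2,\dots,M$ into one sequence. Its arcs cover $G$, and $h$ is strictly monotone on each of them. Every contour contains a point of every height that occurs. By transitivity, the conclusion of Lemma 4 therefore holds for the whole sequence.

Call a height *critical* if it is the height of a node or a bottleneck-point. The ends of all arcs have critical heights. Let $\Theta$ consist of the critical heights and one further height between any two consecutive ones. Only finitely many points have their height in $\Theta$. Write $\Phi=(\phi_0,\phi_1,\dots)$ and choose $\varepsilon>0$ so small that

$$\xi=\sum_i\varepsilon^i\phi_i$$

satisfies $\xi(x)<\xi(x')$ for all pairs $x\prec x'$ among these points. Then $\xi$ distinguishes any two points of the same critical height.

Now let $x\ne x'$ have the same height, strictly between consecutive critical heights $\theta_0<\theta_1$. Choose arcs containing them, named so that the arc of $x$ comes first. Between $\theta_0$ and $\theta_1$, the two arcs run inside two different subedges. The value of $\xi$ on the second arc minus its value on the first is thus an affine function of the height. It is nonnegative at $\theta_0$ and $\theta_1$, and positive at the intermediate height in $\Theta$. So it is positive on the whole open interval, and $\xi(x)<\xi(x')$.

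Hence $(h,\xi)$ is injective on $G$. Up to an additive constant it equals $PD$ for a $2\times n$ matrix $P$. The first row of $P$ is the unit vector of $s$. By Lemma 2, the network is stably efficient. ■

### 5.4 Two limits of the result

First, the lengths in Theorem 5 are ours to choose. For given lengths, planarity alone is not sufficient. Take an edge $(u,v)$ and three further nodes $z_1,z_2,z_3$, each adjacent to both $u$ and $v$, with all lengths equal to 1. This network has no distinct twins, because an interior point of an edge has distance less than 1 exactly from the two endnodes.

Suppose that a matrix in general position made it completely efficient. By the proof of Theorem 4, the map (2) would then be a plane embedding. When we leave $u$ towards $z_i$, the distance to $z_i$ decreases and all other distances increase. The same happens when we leave $v$ towards $z_i$. So the path through $z_i$ leaves $\pi(u)$ and $\pi(v)$ in the same direction, and the three paths have the same cyclic order at both ends. In a plane embedding these orders are opposite. This planar network therefore needs four objectives to be stably efficient.

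Second, Theorem 4 forces inefficient points to exist in a nonplanar network, but they may make up very little of it.

**Theorem 6** *For every network and every $\varepsilon>0$, there is a nonempty open set of admissible $3\times n$ matrices for which the inefficient points have total length less than $\varepsilon$.*

**Proof:**
Take a $2\times n$ matrix $P$ in general position with a positive first row, and consider subedges $A$ and $B$. If $\sigma_A$ and $\sigma_B$ are parallel, $P$ is injective on $L_{AB}$. Otherwise $P\sigma_A$ and $P\sigma_B$ are linearly independent, so $PD(x)=PD(x')$ has at most one solution in $A\times B$. Thus $P$ separates all but finitely many points. Remove open neighbourhoods of these points of total length less than $\varepsilon$, and apply Lemma 2 to the rest. ■

## 6 Random weights

The open sets found so far may be small. We now ask how many objectives make complete efficiency typical. The argument adapts the sign counting of Wendel [16] and Cover [4].

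**Theorem 7** *Let $Q\ge2$ positive rows form a matrix in general position for a network with $N$ subedges. Of the $2^Q$ ways to declare each row push or pull, at most $N^2Q^2$ produce an inefficient point.*

**Proof:**
Suppose that $x'$ dominates $x$ for some choice of signs, and let $w^1,\dots,w^Q$ be the signed rows. Then $\delta=D(x')-D(x)$ is a nonzero vector in some $L=L_{AB}$, with $w^q\delta\le0$ for all $q$. By general position, fewer than $\dim L$ rows vanish at $\delta$, and these are independent on $L$. A small move of $\delta$ within $L$ makes all inequalities strict.

The choice of signs is thus determined by one of the regions into which the $Q$ hyperplanes $w^q\delta=0$ divide $L$. These hyperplanes do not depend on the signs. Since $\dim L\le3$, there are at most $Q^2-Q+2\le Q^2$ regions [4]. There are at most $N^2$ spaces $L_{AB}$. ■

**Theorem 8** *Let $Q_1=Q_2=Q/2$, and let the absolute values of the weights be independent and identically distributed with a density. Fix $\varepsilon>0$ and let $N\to\infty$.*

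1. *If $Q\ge(2+\varepsilon)\log_2N$, the probability of complete efficiency tends to 1, uniformly over all networks with $N$ subedges.*
2. *If $Q\le(2-\varepsilon)\log_2N$, it tends to 0 for the star with $N$ unit edges.*

**Proof:**
The matrix is almost surely in general position. By symmetry, the probability of an inefficient point is the same for all $\binom{Q}{Q/2}\ge2^Q/(Q+1)$ choices of the push rows. By Theorem 7, it is at most $N^2Q^2(Q+1)2^{-Q}$. This proves the first claim.

The star has $N$ subedges. At a leaf $v_i$, the value of $f^q$ is $-2w_i^q$ plus a term that does not depend on $i$. The leaves therefore compare like independent random points with independent coordinates. The transition for such points is studied by Ilienko and Jin [9], and we need only a standard second moment estimate.

Let $Z$ count the ordered pairs of leaves in which the first dominates the second. Then $E[Z]=N(N-1)2^{-Q}$. Disjoint pairs give independent events, and two distinct pairs with a common leaf both count with probability at most $3^{-Q}$. Hence $\operatorname{Var}Z\le E[Z]+4N^33^{-Q}$, and Chebyshev's inequality gives

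$$\Pr(Z=0)=O\!\left(\frac{2^Q}{N^2}+\frac{(4/3)^Q}{N}\right).$$

Both terms tend to 0, the second because $2\log_2(4/3)<1$. ■

## 7 Concluding remarks

For semi-obnoxious sum objectives on undirected networks, there is a structural boundary between three criteria and four. With three and almost any weights, a nonplanar network always has inefficient points. With four, every network is completely efficient for an open set of weights. For 3-connected graphs whose lengths may be chosen, planarity is the only obstruction with three criteria. These results concern complete efficiency. As Theorem 6 shows, they do not bound the efficient share of a network, and they do not predict the percentages observed in [8].

We leave three questions open. The first is whether every connected planar graph has suitable lengths without the added edges of Corollary 1. The second is the complexity of deciding, for given lengths, whether three objectives suffice. The third is what happens with center and anti-center objectives, to which our linear arguments do not apply.

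## References

[1] H.P. Benson. Complete efficiency and the initialization of algorithms for multiple objective programming. *Operations Research Letters*, 10:481–487, 1991.

[2] M. Benveniste. Testing for complete efficiency in a vector maximization problem. *Mathematical Programming*, 12:285–288, 1977.

[3] M. Colebrook and J. Sicilia. Undesirable facility location problems on multicriteria networks. *Computers and Operations Research*, 34:1491–1514, 2007.

[4] T.M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

[5] S. Felsner. Geodesic embeddings and planar graphs. *Order*, 20:135–150, 2003.

[6] H. de Fraysseix, J. Pach, and R. Pollack. How to draw a planar graph on a grid. *Combinatorica*, 10:41–51, 1990.

[7] H.W. Hamacher, M. Labbé, and S. Nickel. Multicriteria network location problems with sum objectives. *Networks*, 33:79–92, 1999.

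[8] H.W. Hamacher, M. Labbé, S. Nickel, and A.J.V. Skriver. Multicriteria semi-obnoxious network location problems (MSNLP) with sum and center objectives. Working Paper 2000/6, Department of Operations Research, University of Aarhus, 2000.

[9] A. Ilienko and B. Jin. Pareto points in growing dimensions. arXiv:2603.18698, 2026.

[10] J. Kalcsics, S. Nickel, M.A. Pozo, J. Puerto, and A.M. Rodríguez-Chía. The multicriteria $p$-facility median location problem on networks. *European Journal of Operational Research*, 235:484–493, 2014.

[11] G. Kant. Drawing planar graphs using the canonical ordering. *Algorithmica*, 16:4–32, 1996.

[12] E. Miller. Planar graphs as minimal resolutions of trivariate monomial ideals. *Documenta Mathematica*, 7:43–90, 2002.

[13] J.M. Schmidt. Mondshein sequences (a.k.a. (2,1)-orders). arXiv:1311.0750.

[14] W. Schnyder. Planar graphs and poset dimension. *Order*, 5:323–343, 1989.

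[15] W.T. Tutte. Toward a theory of crossing numbers. *Journal of Combinatorial Theory*, 8:45–53, 1970.

[16] J.G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
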